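\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Acceleration of stochastic gradient descent with momentum:\\ exact batch sizes and optimal rates on every quadratic problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent with momentum (SGDM) is known to accelerate on quadratic losses when the batch is large enough. We determine exactly how large. For every learning rate, momentum weight and target rate, we give a necessary and sufficient condition on the batch size, together with a finite-sample bound whose noise floor is exact. The sample Hessians need only have finite second moments, and they need not commute. From this condition we obtain, up to absolute constants, the best mean-square rate of SGDM on every quadratic problem and at every batch size. The rate is governed by a noise level that can be smaller than that of SGD by a factor of order $\sqrt\kappa$, where $\kappa$ is the condition number, but not by more. In particular, on some least squares problems SGDM with batch size one needs fewer samples, by a factor of order $\sqrt\kappa$, than SGD with any batch size and any constant learning rate. We also give local rates for general losses and analyze averaged SGDM on its whole stability region.
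\end{abstract}

\section{Introduction}

Consider the stochastic optimization problem
\[
x^*=\operatorname{argmin}_{x\in\mR^d}f(x),\qquad f(x)=\mE[f_\xi(x)].
\]
Given i.i.d.\ copies $\xi_{ti}$ of $\xi$, let $g_t=B^{-1}\sum_{i=1}^Bf_{\xi_{ti}}$ be the loss on the $t$-th mini-batch. SGDM with learning rate $\alpha>0$ and momentum weight $\gamma\in[0,1)$ starts from a fixed $x_1$ and $m_1=0$, and iterates
\begin{equation}\label{eq:sgdm}
m_{t+1}=\gamma m_t+(1-\gamma)\nabla g_t(x_t),\qquad x_{t+1}=x_t-\alpha m_{t+1}.
\end{equation}
The choice $\gamma=0$ is SGD. Let $\mu$ and $L$ be the extreme eigenvalues of $\nabla^2f(x^*)$, and let $\kappa=L/\mu$. On a quadratic loss with exact gradients, the error decays like $\lambda^t$, where $\lambda$ is the spectral radius of the iteration. Momentum improves $1-\lambda$ from order $1/\kappa$ to order $1/\sqrt\kappa$ \citep{polyak1964}.

\citet[Theorem 1]{tang2023} showed that this gain survives sampling noise when the batch is large. On quadratic losses their mean squared error decays like $\lambda^{2(1-\delta)t}$, down to a noise floor, provided that
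\begin{equation}\label{eq:tang}
B\ge\frac{16M^2\alpha^2L_f^2}{\delta\lambda^{2(1-\delta)}(1-\lambda)}.
\end{equation}
Here $L_f$ measures the smoothness of the sample losses. The constant $M$ bounds the condition number of an eigenvector matrix, and it is infinite at critical damping. Later work has given weaker sufficient conditions, and necessary conditions for special distributions. To our knowledge, the rate of optimally tuned SGDM on a general quadratic problem has remained unknown. This paper determines it.

\begin{enumerate}
\item We replace \eqref{eq:tang} by a necessary and sufficient condition. For $r\in(\lambda^2,1]$, the mean-square convergence factor is below $r$ if and only if $B$ exceeds the maximum $B_*(r)$ of an explicit Rayleigh quotient. Under this condition we prove a finite-sample bound with the exact noise floor (Theorem~\ref{thm:exact}).

\item On every quadratic problem and for every $B$, the best rate over all $(\alpha,\gamma)$ is of order
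\[
\min\{\kappa^{-1/2},\,B\mu/\nu\},
\]
where $\nu$ is the noise level defined in \eqref{eq:nu} (Theorem~\ref{thm:opt}). For SGD the answer is $\min\{\kappa^{-1},B\mu/\nu_0\}$, with a different noise level $\nu_0$.

\item We prove that $\nu\le\nu_0\le5\min\{d,\sqrt\kappa\}\,\nu$, and that least squares problems attain the upper bound up to a constant (Theorem~\ref{thm:sep}). So momentum can save samples as well as iterations. This contrasts with the suggestion of \citet{kidambi2018} that its gains are a by-product of mini-batching.

\item The condition $B>B_*(r)$ also gives local convergence on general losses (Theorem~\ref{thm:general}). On quadratic losses it gives a finite-sample bound and asymptotic normality for averaged SGDM with $\alpha$ and $B$ fixed (Theorem~\ref{thm:avg}).
\end{enumerate}

\subsection{Related Works}

Several sufficient batch sizes are known. \citet{bollapragada2022} treated row sampling for least squares and asked whether a factor $\kappa$ could be removed from their condition. \citet{dang2024} obtained acceleration with a batch size quadratic in the condition number. The strongest general guarantee we know is that of \citet{garg2026}, for interpolating quadratics with bounded positive semidefinite sample Hessians. \citet{pan2024} studied step decay under a uniform bound on the noise covariance.

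In the other direction, \citet{kidambi2018} constructed problems on which SGDM with $B=1$ is no faster than SGD. \citet{morwani2026} bounded the best possible rate for Gaussian covariates and concluded that momentum does not save samples in that model. Sharp descriptions are available under structural assumptions, such as orthogonal invariance in high dimension \citep{lee2022} or commuting sample Hessians \citep{andreyev2026,lee2026}. The saving in Theorem~\ref{thm:sep} is invisible in both the Gaussian and the commuting model.

Our proofs use several existing ideas. Convolution equations and generating functions for the second moments of SGDM appear in \citet{lee2022} and \citet{velikanov2023}. Describing mean-square stability through a positive loop-gain operator is standard in control theory \citep{bamieh2020}. For $\gamma=0$ and $r=1$, the exact threshold is due, in an equivalent form, to \citet{mulayoff2024}. The operator $\cQ_1$ below appears in the stationary covariance equation of \citet{liu2021}. We add a variational formula for every rate $r$, a comparison between different rates, and the optimization over $(\alpha,\gamma)$ that these allow.

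Averaging goes back to \citet{polyak1992}, among others. \citet{mou2020} found the correction to the limiting covariance that a fixed learning rate causes in linear stochastic approximation. \citet{lee2026} proved limit theorems for SGDM under a contraction hypothesis, and covered the whole stability region when the sample Hessians commute.

\section{Preliminaries}

We assume that stochastic gradients are unbiased, and we use the assumptions of \citet{tang2023} without their tail condition.

\medskip
\noindent{\bf(A1).} Each $f_\xi$ is twice differentiable. With $A_\xi=\nabla^2f_\xi(x^*)$, the matrix $\Sigma=\mE A_\xi$ has eigenvalues $0<\mu=h_1\le\dots\le h_d=L$.

\noindent{\bf(A2).} For some $\overline L\ge0$ and all $x$, $\norm{\nabla^2f(x)-\Sigma}\le\overline L\norm{x-x^*}$.

\noindent{\bf(A3).} Let $L_\xi=\sup_{x\ne x^*}\norm{\nabla f_\xi(x)-\nabla f_\xi(x^*)}/\norm{x-x^*}$. Both $L_f^2=\mE L_\xi^2$ and $\sigma^2=\mE\norm{\nabla f_\xi(x^*)}^2$ are finite.
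\medskip

We choose orthonormal coordinates in which $\Sigma=\diag(h_1,\dots,h_d)$, and write $\norm y_\Sigma^2=y^\top\Sigma y$. Symmetric matrices carry the inner product $\ip XY=\tr(XY)$. Every maximum over $X$ is taken over nonzero symmetric matrices. The additive and multiplicative parts of the noise are described by
\[
S=\mE[\nabla f_\xi(x^*)\nabla f_\xi(x^*)^\top],\qquad \cC X=\mE[(A_\xi-\Sigma)X(A_\xi-\Sigma)].
\]
The map $\cC$ is self-adjoint and preserves positive semidefiniteness. The two noise levels are
\begin{equation}\label{eq:nu}
\nu=\max_X\frac{\ip X{\cC X}}{\tr(X\Sigma X)+\mu^{-1}\norm{\Sigma X-X\Sigma}_F^2},\qquad
\nu_0=\max_X\frac{\ip X{\cC X}}{\tr(X\Sigma X)}.
\end{equation}

Taking $X=I$ shows that both are nonnegative. For symmetric $W$ we have $\tr(XWXW)\le\norm{WX}_F^2$. Hence $\nu\le\nu_0\le R^2$ whenever $\mE(A_\xi-\Sigma)^2\preceq R^2\Sigma$. One may always take $R^2=L_f^2/\mu$. If $0\preceq A_\xi\preceq L_{\max}I$, one may take $R^2=L_{\max}$.

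\begin{example}\label{ex:ls}
In least squares, $A_\xi=a_\xi a_\xi^\top$. The choice $X=I$ gives
\[
\nu\ge(\mE\norm{a_\xi}^4-\tr\Sigma^2)/\tr\Sigma\ge\tr\Sigma-L.
\]
Sampling rows in proportion to their squared norms, as in the randomized Kaczmarz method, corresponds to $\norm{a_\xi}^2=\tr\Sigma$. In that case $\tr\Sigma-L\le\nu\le\nu_0\le\tr\Sigma$. For centered Gaussian covariates, $\ip X{\cC X}=(\tr\Sigma X)^2+\tr(\Sigma X\Sigma X)$, so $\tr\Sigma\le\nu\le\nu_0\le\tr\Sigma+L$.
\end{example}

\section{Finite-sample Convergence Rates for SGDM}

\subsection{The exact rates for SGDM on quadratic losses}\label{sec:quad}

In this subsection $f_\xi(x)=\frac12x^\top A_\xi x-b_\xi^\top x$, and (A1) and (A3) hold. The matrices $A_\xi$ may be indefinite.

Let $u_t$ be the difference between two runs of \eqref{eq:sgdm} that use the same mini-batches. The \emph{mean-square convergence factor} is
\[
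\rho=\sup_{u_1}\ \limsup_{t\to\infty}\ (\mE\norm{u_t}^2)^{1/t}.
\]
If $\sigma=0$, a run started at $x^*$ stays there, so $\rho$ is the worst-case decay factor of $\mE\norm{x_t-x^*}^2$.

Put $\eta=\alpha(1-\gamma)$ and $\omega_i=1+\gamma-\eta h_i$. Let $\lambda_i^\pm$ be the roots of $s^2-\omega_is+\gamma$, and let $\lambda=\max_{i,\pm}|\lambda_i^\pm|$. Then $\lambda^2\ge\gamma$. Moreover, $\lambda<1$ if and only if $|\omega_i|<1+\gamma$ for all $i$, that is,
\[
\chi:=\frac{\alpha L(1-\gamma)}{2(1+\gamma)}<1.
\]
When $\lambda<1$, define for $r\in(\lambda^2,1]$
\begin{equation}\label{eq:q}
q_{ij}(r)=\frac{(r-\lambda_i^+\lambda_j^+)(r-\lambda_i^+\lambda_j^-)(r-\lambda_i^-\lambda_j^+)(r-\lambda_i^-\lambda_j^-)}{\eta^2\,r\,(r^2-\gamma^2)}.
\end{equation}
Lemma~\ref{le:gen} shows that these numbers are positive, and that
\begin{equation}\label{eq:q1}
q_{ij}(1)=\frac{h_i+h_j}{\alpha}-\frac{1-\gamma}{1+\gamma}\,h_ih_j+\frac{\gamma}{1-\gamma^2}\,(h_i-h_j)^2.
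\end{equation}
Finally, define
\[
(\cQ_rX)_{ij}=q_{ij}(r)X_{ij},\qquad B_*(r)=\max_X\frac{\ip X{\cC X}}{\ip X{\cQ_rX}}.
\]

\begin{theorem}\label{thm:exact}
For all $\alpha>0$, $\gamma\in[0,1)$ and $B\ge1$, we have $\rho\ge\lambda^2$. If $\lambda<1$ and $r\in(\lambda^2,1]$, the following hold.
\begin{enumerate}
\item[(i)] $\rho<r$ if and only if $B>B_*(r)$.
\item[(ii)] If $B>B_*(r)$, then $P=(B\cQ_1-\cC)^{-1}S$ is well defined, and for all $t\ge0$,
\begin{equation}\label{eq:main}
\sqrt{\mE\norm{x_{t+1}-x^*}^2}\le\sqrt{\tr P}+\sqrt{Kr^t}\,\norm{x_1-x^*},\qquad
K=\frac{8\sqrt d}{(1-B_*(r)/B)(1-\lambda^2/r)^3}.
\end{equation}
Moreover,
\begin{equation}\label{eq:floor}
\lim_{t\to\infty}\mE\norm{x_t-x^*}^2=\tr P\le\frac{\alpha\sqrt d\,\norm S_F}{2\mu(1-\chi)(B-B_*(1))}.
\end{equation}
\item[(iii)] If $r=\lambda^2+\delta(1-\lambda^2)$ with $\delta\in(0,1]$, then $B_*(r)\le\delta^{-4}B_*(1)$.
\end{enumerate}
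\end{theorem}

By (i) the batch size condition is sharp, and by \eqref{eq:floor} the first term of \eqref{eq:main} cannot be lowered. Repeated roots are allowed. Part (iii) says that a constant multiple of the batch size needed for stability already gives a constant fraction of the noiseless rate.

\begin{remark}
The right side of \eqref{eq:q1} increases with $\gamma$ and decreases with $\alpha$, while $\chi$ does the opposite. So if $\rho<1$ at $(\alpha,\gamma)$, then $\rho<1$ at every $(\alpha',\gamma')$ with $\alpha'\le\alpha$ and $\gamma'\ge\gamma$. \citet{tang2023} observed that momentum widens the range of usable learning rates. This monotonicity therefore holds for every quadratic problem and every batch size.
\end{remark}

\begin{remark}
The prefactor $K$ enters the iteration count through its logarithm. It is not always smaller than the prefactor of \citet{tang2023}, and Theorem~\ref{thm:general}(ii) gives an absolute constant under a stronger condition on $B$. Under the sharp condition, the factor $\sqrt d$ is unavoidable. To see this, let $b_\xi=0$ and $A_\xi=I\pm c(\mathbf e_1\mathbf e_J^\top+\mathbf e_J\mathbf e_1^\top)$, with a fair sign, an independent uniform $J\in\{2,\dots,d\}$, and $c^2=\sqrt{d-1}/2$. Take $\gamma=0$ and $\alpha=B=r=1$. Then $\lambda=0$, $q_{ij}(1)=1$, and $\ip X{\cC X}=2c^2\mE[X_{11}X_{JJ}+X_{1J}^2]\le\norm X_F^2/2$. Thus $B_*(1)\le1/2$, yet $x_1=\mathbf e_1$ gives $\norm{x_2}^2=\sqrt{d-1}/2$.
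\end{remark}

\subsubsection{The optimal rate over $\gamma$ and $\alpha$}

Let $\gap(B)$ be the supremum of $1-\rho$ over all $\alpha>0$ and $\gamma\in[0,1)$. Let $\gap_0(B)$ be the same supremum with $\gamma=0$. We read $B\mu/0$ as $\infty$.

\begin{theorem}\label{thm:opt}
For every quadratic problem and every $B\ge1$,
\begin{align*}
\frac1{80}\min\Big\{\frac1{\sqrt\kappa},\frac{B\mu}{\nu}\Big\}&\le\gap(B)\le8\min\Big\{\frac1{\sqrt\kappa},\frac{B\mu}{\nu}\Big\},\\
\frac1{80}\min\Big\{\frac1{\kappa},\frac{B\mu}{\nu_0}\Big\}&\le\gap_0(B)\le8\min\Big\{\frac1{\kappa},\frac{B\mu}{\nu_0}\Big\}.
\end{align*}
The first lower bound is achieved by
\begin{equation}\label{eq:tuning}
\gamma=1-\epsilon,\qquad\alpha=\frac\epsilon\mu,\qquad\epsilon=\min\Big\{\frac1{2\sqrt\kappa},\frac{B\mu}{20\nu}\Big\}.
\end{equation}
With this choice, \eqref{eq:main} holds with $r=1-\epsilon/4$, $K\le38\sqrt d\,\epsilon^{-3}$ and $\tr P\le\alpha\sqrt d\,\norm S_F/(\mu B)$.
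\end{theorem}

Thus a rate of order $1/\sqrt\kappa$ is attainable if and only if $B$ is at least of order $\nu/\sqrt{\mu L}$. Below that batch size, each constant-factor reduction of the error costs order $\nu/\mu$ samples in the long run.

\subsubsection{Acceleration without mini-batching}

The corresponding cost for SGD is at least of order $\nu_0/\mu$. The next theorem gives the possible range of $\nu_0/\nu$.

\begin{theorem}\label{thm:sep}
(i) Every quadratic problem satisfies $\nu\le\nu_0\le5\min\{d,\sqrt\kappa\}\,\nu$.

(ii) Let $k\ge3$ be an integer and $d=k+1$. Put
\[
\Sigma=\diag\big(k^{-2},1+\tfrac1k,1+\tfrac2k,\dots,2\big),\qquad\theta=k^{-1/2}(0,1,\dots,1)^\top.
\]
With probability $k^{-2}$ let $a_\xi=k\theta$. Otherwise let $a_\xi=(1-k^{-2})^{-1/2}(\Sigma-\theta\theta^\top)^{1/2}\varsigma$, where $\varsigma$ is uniform on $\{-1,1\}^d$. The least squares problem with $A_\xi=a_\xi a_\xi^\top$ has $\kappa=2k^2$, $\nu\le8k$ and $\nu_0\ge k^2/4$. Consequently,
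\[
\gap(1)\ge\frac1{640k^3},\qquad\text{whereas}\qquad\frac{\gap_0(B)}B\le\frac{32}{k^4}\quad\text{for every }B\ge1.
\]
\end{theorem}

On this problem SGDM with $B=1$ uses $O(\kappa^{3/2})$ samples per constant-factor reduction of the error. SGD needs $\Omega(\kappa^2)$, whatever its batch size and constant learning rate.

The commutator in \eqref{eq:nu} has the following interpretation. Under heavy momentum, each eigendirection of $\Sigma$ oscillates at its own frequency. Noise injected along $\theta$ is soon spread over $k$ directions, and little of it remains along $\theta$ to be amplified again. Under SGD a constant fraction remains aligned with $\theta$ while it decays.

\paragraph{Comparison to existing sufficient conditions.}
At the accelerated tuning of \citet{tang2023}, $\alpha=1/\sqrt{\mu L}$ and $M$ is at least of order $L+1/\mu\ge2\sqrt\kappa$. So \eqref{eq:tang} requires $B\gtrsim\kappa^{5/2}(L_f/L)^2$. The true threshold $\nu/\sqrt{\mu L}$ is at most $\kappa^{3/2}(L_f/L)^2$. If $0\preceq A_\xi\preceq L_{\max}I$, it is at most $\sqrt\kappa\,L_{\max}/L$.

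In the latter setting, and with $\sigma=0$, \citet{garg2026} prove a rate of order $\min\{\sqrt{\mu/L_{\max}},B\mu/L_{\max}\}$. They also cover Nesterov momentum, which we do not. Since $L\le L_{\max}$ and $\nu\le L_{\max}$, Theorem~\ref{thm:opt} is at least as good in both terms. In Theorem~\ref{thm:sep}(ii), $L_{\max}\ge k^2$, and both terms improve by a factor of order $\sqrt\kappa$.

For row-norm sampling, \citet{bollapragada2022} require $B\gtrsim\sqrt\kappa\,(\tr\Sigma/\mu)\log d$. By Example~\ref{ex:ls}, $B\gtrsim\kappa^{-1/2}\tr\Sigma/\mu$ suffices for a rate of order $1/\sqrt\kappa$, and it is necessary when $\tr\Sigma\ge2L$. This removes the factor $\kappa$ they asked about, as well as the logarithm.

\paragraph{Comparison to existing necessary conditions.}
For Gaussian covariates, \citet{morwani2026} show that $\gap(B)\lesssim\min\{\kappa^{-1/2},B\mu/\tr\Sigma\}$. Theorem~\ref{thm:opt} and Example~\ref{ex:ls} recover this bound and show that it is attained. Theorem~\ref{thm:sep} shows that their conclusion on sample efficiency does not extend to all covariate distributions.

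\subsection{The finite-sample rates for SGDM on general losses}

Global acceleration fails beyond quadratics, even without noise \citep{goujaud2023}, so the results here are local. The quantities $\lambda$ and $B_*(r)$ are defined as before from $A_\xi=\nabla^2f_\xi(x^*)$. For a radius $D$, let $\tau=\inf\{t\ge1:\norm{x_t-x^*}>D\}$.

\begin{theorem}\label{thm:general}
(i) Assume (A1) and (A3). Let $\lambda^2<r<1$ and $B>B_*(r)$. There are $C,D>0$ such that for all $x_1$, $t$ and $T$,
\[
\mE\big[\norm{x_{t+1}-x^*}^2\mathbf 1_{\tau>t}\big]\le C\big(r^t\norm{x_1-x^*}^2+\sigma^2\big),\qquad
\mP(\tau\le T)\le C\big(\norm{x_1-x^*}^2+T\sigma^2\big).
\]
The constants depend only on $\alpha,\gamma,B,r$ and the law of $\nabla f_\xi(x^*+\cdot)-\nabla f_\xi(x^*)$.

(ii) Assume (A1)--(A3), and let $D=\mu/(8\overline L)$, with $D=\infty$ if $\overline L=0$. Let $R$ satisfy
\[
\mE\norm{\nabla f_\xi(x)-\nabla f_\xi(x^*)-\nabla f(x)}^2\le R^2\norm{x-x^*}_\Sigma^2\qquad\text{whenever }\norm{x-x^*}\le D.
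\]
Take $\gamma=1-\epsilon$ and $\alpha=\epsilon/\mu$, where $0<\epsilon\le\min\{1/(2\sqrt\kappa),B\mu/(32R^2)\}$. Then
\begin{align*}
\mE\big[\norm{x_{t+1}-x^*}_\Sigma^2\mathbf 1_{\tau>t}\big]&\le4\Big(1-\frac\epsilon2\Big)^t\norm{x_1-x^*}_\Sigma^2+\frac{16\alpha\sigma^2}B,\\
\mP(\tau\le T)&\le\frac{256\overline L^2}{\mu^3}\Big(\norm{x_1-x^*}_\Sigma^2+\frac{2\epsilon T\alpha\sigma^2}B\Big).
\end{align*}
\end{theorem}

In part (ii), $R^2=L_f^2/\mu$ is always admissible. The bounds are free of the dimension, and for quadratic losses $\tau=\infty$. \citet{tang2023} obtain logarithmic dependence on $T$ from sub-exponential tails. Our exit bound uses only second moments and is linear in $T$.

\section{Acceleration by Averaging and Asymptotic Normality}

We return to the quadratic losses of Section~\ref{sec:quad}. For a burn-in $n_0\ge0$, let $\bar x_n=n^{-1}\sum_{t=n_0+1}^{n_0+n}x_t$. Put
\[
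\Omega=\Sigma^{-1}(S+\cC P)\Sigma^{-1},\qquad N=\frac1{1-\chi}\Big(\frac1{2\alpha\mu}+\frac\gamma{1-\gamma^2}\Big).
\]

\begin{theorem}\label{thm:avg}
Let $\lambda^2<r\le1$ and $B>B_*(r)$. For all $n\ge1$,
\[
\sqrt{\mE\norm{\bar x_n-x^*}^2}\le\Big(1+2\sqrt{\frac Nn}\Big)\sqrt{\frac{\tr\Omega}{nB}}+\sqrt{\frac{Kr^{n_0}}n}\,\norm{x_1-x^*}.
\]
With $\alpha,\gamma,B$ and $n_0$ fixed, $\sqrt{nB}\,(\bar x_n-x^*)\Rightarrow\mathcal N(0,\Omega)$ as $n\to\infty$.
\end{theorem}

The case $r=1$ covers every mean-square stable choice of parameters. Under \eqref{eq:tuning} we have $N\le2/\epsilon$. Both the burn-in and the averaging window then run on the optimal time scale $\max\{\sqrt\kappa,\nu/(B\mu)\}$, the former up to a logarithm. The limit theorem of \citet{tang2023} needs $B/\alpha\to\infty$ and has covariance $\Sigma^{-1}S\Sigma^{-1}$. The extra term $\cC P$ has the form found by \citet{mou2020}, and for commuting Hessians it agrees with the formulas of \citet{lee2026}.

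\section{Conclusion}

On quadratic losses, a single Rayleigh quotient decides whether SGDM converges in mean square at a prescribed rate. Optimizing over the parameters gives the rate $\min\{\kappa^{-1/2},B\mu/\nu\}$ up to absolute constants. Momentum lets larger batches be used efficiently. When the noise is not aligned with the eigenvectors of the Hessian, it can also reduce the number of samples.

These results concern constant parameters and mean-square error. We do not address schedules or almost sure rates, and for non-quadratic losses we prove only sufficiency.

\appendix

\section{Proofs of the convergence rates of SGDM}

Write $y_t=x_t-x^*$ and $y_0=y_1$, and put
\[
H=(1+\gamma)I-\eta\Sigma,\qquad W_t=\frac1B\sum_{i=1}^B(A_{\xi_{ti}}-\Sigma),\qquad\zeta_t=\nabla g_t(x^*),\qquad
\Gamma_t=\begin{pmatrix}H-\eta W_t&-\gamma I\\I&0\end{pmatrix}.
\]
Eliminating $m_t$ from \eqref{eq:sgdm} gives $y_{t+1}=(1+\gamma)y_t-\gamma y_{t-1}-\eta\nabla g_t(x_t)$. For quadratic losses this splits as $y_t=u_t+v_t$, where
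\begin{align}
u_{t+1}&=Hu_t-\gamma u_{t-1}-\eta W_tu_t,&&u_0=u_1=y_1,\label{eq:u}\\
v_{t+1}&=Hv_t-\gamma v_{t-1}-\eta e_t,\quad e_t=W_tv_t+\zeta_t,&&v_0=v_1=0.\label{eq:v}
\end{align}
The difference of two runs obeys \eqref{eq:u}, so this is the recursion that defines $\rho$.

Define diagonal matrices by
\[
\Psi_{-1}=0,\qquad\Psi_0=I,\qquad\Psi_{k+1}=H\Psi_k-\gamma\Psi_{k-1},\qquad\Phi_k=\Psi_k-\gamma\Psi_{k-1}\qquad(k\ge0).
\]
Denote their $i$-th diagonal entries by $\psi_k^i$ and $\varphi_k^i$. By induction,
\begin{equation}\label{eq:voc}
u_{t+1}=\Phi_tu_1-\eta\sum_{j=1}^t\Psi_{t-j}W_ju_j,\qquad v_{t+1}=-\eta\sum_{j=1}^t\Psi_{t-j}e_j.
\end{equation}
Both $(W_ju_j)$ and $(e_j)$ are martingale differences. They are square integrable, because $\norm{A_\xi}\le L_\xi$ and the $j$-th batch is independent of $(u_j,v_j)$.

\subsection{Proof of Theorem \ref{thm:exact}}

\paragraph{Step 1: $\rho\ge\lambda^2$.}
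Choose $i$ and label the roots so that $|\lambda_i^+|=\lambda$. With $u_1=\mathbf e_i$ we have $\mE u_{t+1}=\varphi_t^i\mathbf e_i$. The recursion gives
\[
\varphi_t^i-\lambda_i^-\varphi_{t-1}^i=(\lambda_i^+)^t(1-\lambda_i^-),\qquad t\ge1.
\]
Here $\lambda_i^-\ne1$, since $(1-\lambda_i^+)(1-\lambda_i^-)=\eta h_i>0$. Hence $\limsup_t|\varphi_t^i|^{1/t}\ge\lambda$, and Jensen's inequality gives $\rho\ge\lambda^2$.

\paragraph{Step 2: sufficiency in (i).}
Let $z=1/r$, $\cT=\cQ_r^{-1}\cC$ and $U_t=\mE u_tu_t^\top$. By \eqref{eq:voc},
\begin{equation}\label{eq:volterra}
U_{t+1}=\Phi_tu_1u_1^\top\Phi_t+\frac{\eta^2}B\sum_{j=1}^t\Psi_{t-j}(\cC U_j)\Psi_{t-j}.
\end{equation}
Put $F=\sum_{t\ge0}z^t\Phi_tu_1u_1^\top\Phi_t$ and $Z_n=\sum_{t=0}^nz^tU_{t+1}$, with $Z_{-1}=0$. By Lemma~\ref{le:gen}(a),
\[
\cQ_r^{-1}X=z\eta^2\sum_{k\ge0}z^k\Psi_kX\Psi_k.
\]
So $\cT$ preserves the semidefinite order. Multiplying \eqref{eq:volterra} by $z^t=z\cdot z^{t-j}\cdot z^{j-1}$ and summing gives $Z_n\preceq F+\cT Z_{n-1}/B$. Therefore $Z_n\preceq\sum_{m=0}^n(\cT/B)^mF$.

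By Lemma~\ref{le:perron}, $\cT$ has operator norm $B_*(r)$ for the inner product $\ip\cdot{\cQ_r\cdot}$. If $B>B_*(r)$, the Cauchy--Schwarz inequality therefore gives
\[
\tr Z_n\le\frac{\ip I{\cQ_r^{-1}I}^{1/2}\ip F{\cQ_rF}^{1/2}}{1-B_*(r)/B}.
\]
In the notation of Lemma~\ref{le:gen}, $F_{ij}=c'_{ij}u_{1,i}u_{1,j}$. With $\bar c=2(1-\lambda^2/r)^{-3}$, that lemma yields
\[
\ip I{\cQ_r^{-1}I}\le z\eta^2d\,\bar c,\qquad
\ip F{\cQ_rF}=\sum_{i,j}\frac{(c'_{ij})^2u_{1,i}^2u_{1,j}^2}{z\eta^2c_{ij}}\le\frac{16\bar c\,\norm{u_1}^4}{z\eta^2}.
\]
Letting $n\to\infty$, we obtain
\begin{equation}\label{eq:sum}
\sum_{t\ge0}r^{-t}\,\mE\norm{u_{t+1}}^2\le K\norm{u_1}^2.
\end{equation}
Thus $\rho\le r$. Since $B_*$ is continuous on $(\lambda^2,1]$, the same argument applies to some $r'<r$. Hence $\rho<r$.

\paragraph{Step 3: necessity in (i).}
Suppose that $\rho<r$. We may assume $B_*(r)>0$. For each $u_1$ the series $\sum_tz^tU_{t+1}$ converges. Let $Z$ be the sum of these series over $u_1=\mathbf e_1,\dots,\mathbf e_d$. By \eqref{eq:volterra},
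\[
Z-\cT Z/B=\sum_{t\ge0}z^t\Phi_t^2\succeq I.
\]
Lemma~\ref{le:perron} provides a nonzero $X\succeq0$ with $Y:=\cC X=B_*(r)\cQ_rX$. Then $Y\succeq0$ and $Y\ne0$. Also $\ip Y{\cT Z}=\ip{\cC\cQ_r^{-1}Y}Z=B_*(r)\ip YZ$. Pairing the last display with $Y$ gives
\[
(1-B_*(r)/B)\ip YZ\ge\tr Y>0.
\]
Since $\ip YZ\ge0$, we conclude that $B>B_*(r)$.

\paragraph{Step 4: proof of (ii).}
We have $\rho<r\le1$, so (i) with $r=1$ gives $B>B_*(1)$. Hence
\[
P=\frac1B\sum_{m\ge0}(\cQ_1^{-1}\cC/B)^m\cQ_1^{-1}S\succeq0
\]
is the unique solution of $P=\cQ_1^{-1}(\cC P+S)/B$.

Let $P_t=\mE v_tv_t^\top$. The vector $v_t$ has mean zero and is independent of $(W_t,\zeta_t)$. So $\mE[W_tv_t\zeta_t^\top]=0$, and $\mE e_te_t^\top=(\cC P_t+S)/B$. By \eqref{eq:voc},
\[
P_{t+1}=\frac{\eta^2}B\sum_{k=0}^{t-1}\Psi_k(\cC P_{t-k}+S)\Psi_k,\qquad P_1=0.
\]
Induction gives $P_t\preceq P_{t+1}\preceq P$. The limit of $P_t$ solves the equation for $P$, so
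\begin{equation}\label{eq:mono}
P_t\uparrow P,\qquad\mE e_te_t^\top\preceq(\cC P+S)/B.
\end{equation}
Now \eqref{eq:main} and the limit in \eqref{eq:floor} follow from $y_t=u_t+v_t$, \eqref{eq:sum} and Minkowski's inequality.

As quadratic forms, $B\cQ_1-\cC\ge(B-B_*(1))\cQ_1$. By Lemma~\ref{le:gen}(c), every eigenvalue of $\cQ_1$ is at least $2\mu(1-\chi)/\alpha$. Together with $\tr P\le\sqrt d\,\norm P_F$, this gives the inequality in \eqref{eq:floor}.

\paragraph{Step 5: proof of (iii).}
Each product $w=\lambda_i^\pm\lambda_j^\pm$ satisfies $|1-w|\ge1-\lambda^2$. Since $1-r=(1-\delta)(1-\lambda^2)$,
\[
|r-w|\ge|1-w|-(1-r)\ge\delta|1-w|.
\]
Also $0<r(r^2-\gamma^2)\le1-\gamma^2$. Taking absolute values in \eqref{eq:q} gives $q_{ij}(r)\ge\delta^4q_{ij}(1)$, which proves (iii).\qed

\subsection{Proof of Theorem \ref{thm:opt}}

Denote the first denominator in \eqref{eq:nu} by
\[
\cD(X)=\sum_{i,j}\Big(\frac{h_i+h_j}2+\frac{(h_i-h_j)^2}\mu\Big)X_{ij}^2.
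\]

\paragraph{Upper bounds.}
Fix $(\alpha,\gamma)$ with $G:=1-\rho>0$. By Theorem~\ref{thm:exact}, $1-\gamma\ge1-\lambda^2\ge G$ and $B>B_*(1)$. Put $\beta=(1-\lambda)/(1+\lambda)$, so that $\beta\ge G/4$. For each $i$,
\[
\frac1{\alpha h_i}=\frac{1-\lambda_i^+\lambda_i^-}{(1-\lambda_i^+)(1-\lambda_i^-)}
=\frac12\sum_\pm\operatorname{Re}\frac{1+\lambda_i^\pm}{1-\lambda_i^\pm}
=\frac12\sum_\pm\frac{1-|\lambda_i^\pm|^2}{|1-\lambda_i^\pm|^2}\in[\beta,1/\beta].
\]
Thus $\alpha\mu\ge\beta$ and $\alpha L\le1/\beta$. It follows that $\beta\le\kappa^{-1/2}$, and so $G\le4/\sqrt\kappa$.

We also have $2/\alpha\le8\mu/G$ and $\gamma/(1-\gamma^2)\le1/G$. By \eqref{eq:q1}, $\ip X{\cQ_1X}\le(8\mu/G)\cD(X)$. Hence
\[
B>B_*(1)\ge\frac{G\nu}{8\mu}.
\]
If $\gamma=0$, the last term of \eqref{eq:q1} vanishes, and the same argument gives $B\ge G\nu_0/(8\mu)$. In that case $\alpha L<2$, so also $G\le4\alpha\mu\le8/\kappa$.

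\paragraph{Lower bounds.}
Let $1-\gamma=\alpha\mu=\epsilon\le1/(2\sqrt\kappa)$. Then $\gamma\ge1/2$ and $s_i:=\eta h_i\in[\epsilon^2,1/4]$. Therefore
\begin{equation}\label{eq:disc}
4\gamma-\omega_i^2=2(1+\gamma)s_i-s_i^2-\epsilon^2\ge s_i>0.
\end{equation}
All roots are non-real, so $\lambda^2=\gamma$. Since $\chi\le1/12$ and $\gamma/(1-\gamma^2)\ge1/(3\alpha\mu)$, Lemma~\ref{le:gen}(c) gives $\ip X{\cQ_1X}\ge\cD(X)/(3\alpha)$. Under \eqref{eq:tuning} we get $B_*(1)\le3\alpha\nu\le3B/20$.

Apply Theorem~\ref{thm:exact}(iii) with $\delta=3/4$, which corresponds to $r=1-\epsilon/4$. It gives
\[
B_*(r)\le(4/3)^4\cdot3B/20<B/2.
\]
Hence $1-\rho>\epsilon/4$, which is the first lower bound. Since $1-\lambda^2/r\ge3\epsilon/4$, we have $K\le16(4/3)^3\sqrt d\,\epsilon^{-3}\le38\sqrt d\,\epsilon^{-3}$. The bound on $\tr P$ follows from \eqref{eq:floor}.

For SGD take $\alpha=\min\{1/L,B/(20\nu_0)\}$. Then $\lambda=1-\alpha\mu$ and $\chi\le1/2$. Lemma~\ref{le:gen}(c) gives $B_*(1)\le\alpha\nu_0\le B/20$. Using $\delta=3/4$ again, we obtain $1-\rho>(1-\lambda^2)/4\ge\alpha\mu/4$.\qed

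\subsection{Proof of Theorem \ref{thm:sep}}

\paragraph{Part (i).}
Only the last inequality needs proof. Let $\mathcal LX=(\Sigma X+X\Sigma)/2$. Its inverse $X\mapsto\int_0^\infty e^{-s\Sigma/2}Xe^{-s\Sigma/2}\,ds$ preserves positive semidefiniteness. By Lemma~\ref{le:perron}, there is a nonzero $X\succeq0$ with $\cC X=\nu_0\mathcal LX$.

Group the indices $i$ by the value of $\lfloor\sqrt{h_i/\mu}\rfloor$. There are $m\le\min\{d,\sqrt\kappa\}$ groups. Let $\Pi_1,\dots,\Pi_m$ be their coordinate projections, and put $Y=\sum_l\Pi_lX\Pi_l$. Then $Y\succeq0$ and $Y\ne0$. The standard pinching inequality $X\preceq mY$ holds, because $\norm{\sum_lX^{1/2}\Pi_ly}^2\le m\sum_l\norm{X^{1/2}\Pi_ly}^2$ for all $y$. Since $\cC$ preserves the semidefinite order,
\[
m\ip Y{\cC Y}\ge\ip Y{\cC X}=\nu_0\ip Y{\mathcal LX}=\nu_0\tr(Y\Sigma Y).
\]
If $i$ and $j$ are in the same group, then $|\sqrt{h_i}-\sqrt{h_j}|\le\sqrt\mu$, and so
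\[
(h_i-h_j)^2/\mu\le(\sqrt{h_i}+\sqrt{h_j})^2\le2(h_i+h_j).
\]
Thus $\cD(Y)\le5\tr(Y\Sigma Y)$, and $\nu\ge\ip Y{\cC Y}/\cD(Y)\ge\nu_0/(5m)$.

\paragraph{Part (ii).}
Put $\Sigma'=\Sigma-\theta\theta^\top$. The unit vector $\theta$ is supported on coordinates with $h_i>1$, so $0\preceq\Sigma'\preceq\Sigma\preceq2I$. Also $\tr\Sigma'\le2k$ and $\mE a_\xi a_\xi^\top=\Sigma$. For symmetric $X$,
\[
\ip X{\cC X}=\mE(a_\xi^\top Xa_\xi)^2-\tr(\Sigma X\Sigma X).
\]
For $X=\theta\theta^\top$ this is at least $k^2-4$, while $\tr(X\Sigma X)\le2$. Hence $\nu_0\ge(k^2-4)/2\ge k^2/4$.

For symmetric $Y$, expanding the square gives $\mE(\varsigma^\top Y\varsigma)^2\le(\tr Y)^2+2\norm Y_F^2$. Therefore
\[
\ip X{\cC X}\le k^2(\theta^\top X\theta)^2+\frac{(\tr\Sigma'X)^2+2\tr(\Sigma'X\Sigma'X)}{1-k^{-2}}.
\]
By Cauchy--Schwarz, $(\tr\Sigma'X)^2\le\tr\Sigma'\cdot\tr(X\Sigma'X)$. So the second term is at most $\frac98(2k+4)\tr(X\Sigma X)\le4k\,\cD(X)$.

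For $i,j\ge2$ we have $(h_i+h_j)/2\ge1$ and $(h_i-h_j)^2/\mu=(i-j)^2$. The first term therefore satisfies
\[
k^2(\theta^\top X\theta)^2=\Big(\sum_{i,j\ge2}X_{ij}\Big)^2\le\cD(X)\sum_{i,j\ge2}\frac1{1+(i-j)^2}\le4k\,\cD(X),
\]
where we used $\sum_{l\in\mathbb Z}(1+l^2)^{-1}=\pi\coth\pi<4$. Hence $\nu\le8k$. The bounds on the gaps follow from Theorem~\ref{thm:opt} with $\mu=k^{-2}$.\qed

\subsection{Proof of Theorem \ref{thm:general}}

Let $\mE_t$ denote expectation given the first $t-1$ batches. In each part we construct a quadratic form $V$ on $\mR^{2d}$ and apply Lemma~\ref{le:stop} to $V_t=V(y_t,y_{t-1})$.

\paragraph{Part (i).}
Choose $r'\in(\lambda^2,r)$ with $B>B_*(r')$, and set
\[
V(s)=\sum_{t\ge0}(r')^{-t}\,\mE\norm{\Gamma_t\cdots\Gamma_1s}^2.
\]
This is finite for every $s=(u_1,u_0)$. Indeed, Step 2 of the proof of Theorem~\ref{thm:exact} applies with $\Phi_tu_1$ replaced by $\Psi_tu_1-\gamma\Psi_{t-1}u_0$, and the matrix $F$ remains finite. So $V$ is a quadratic form with $\norm s^2\le V(s)\le C_0^2\norm s^2$ for some $C_0$. Since the $\Gamma_t$ are i.i.d., $\mE V(\Gamma_1s)\le r'V(s)$.

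We have $(y_{t+1},y_t)=\Gamma_t(y_t,y_{t-1})-\eta(p_t,0)$, where $p_t=\nabla g_t(x_t)-(\Sigma+W_t)y_t$. Define
\[
\ell(D)=\sup_{0<\norm y\le D}\frac{(\mE\norm{\nabla f_\xi(x^*+y)-\nabla f_\xi(x^*)-A_\xi y}^2)^{1/2}}{\norm y}.
\]
Dominated convergence, with dominating function $4L_\xi^2$, shows that $\ell(D)\to0$ as $D\to0$. On $\{\tau>t\}$ we have $(\mE_t\norm{p_t}^2)^{1/2}\le\sigma+\ell(D)\norm{y_t}$. Minkowski's inequality then gives
\[
(\mE_tV_{t+1})^{1/2}\le\big(\sqrt{r'}+\eta C_0\ell(D)\big)\sqrt{V_t}+\eta C_0\sigma.
\]
Choose $D$ so that the bracket is smaller than $\sqrt r$. By Young's inequality, $\mE_tV_{t+1}\le rV_t+C_1\sigma^2$ on $\{\tau>t\}$ for some $C_1$. Lemma~\ref{le:stop} finishes the proof.

\paragraph{Part (ii).}
We use the classical invariant of a second-order linear recurrence, which \citet{orvieto2023} employed for the deterministic heavy ball method:
\[
V(y,y')=\norm y^2-y^\top Hy'+\gamma\norm{y'}^2.
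\]
Direct expansion gives
\[
V(Hy-\gamma y',y)=\gamma V(y,y'),\qquad V(y,0)=\norm y^2,\qquad V(y,y)=\eta\norm y_\Sigma^2.
\]
By \eqref{eq:disc} and $\eta\mu=\epsilon^2$,
\begin{equation}\label{eq:coercive}
\gamma V(y,y')=\norm{\gamma y'-Hy/2}^2+y^\top(\gamma I-H^2/4)y\ge\frac\eta4\norm y_\Sigma^2\ge\frac{\epsilon^2}4\norm y^2.
\end{equation}
The same identity shows that $\sqrt V$ is a norm.

Work on $\{\tau>t\}$. The conditional mean of $y_{t+1}$ is $Hy_t-\gamma y_{t-1}-\eta(\nabla f(x_t)-\Sigma y_t)$. By (A2) and \eqref{eq:coercive},
\[
\eta\norm{\nabla f(x_t)-\Sigma y_t}\le\frac{\eta\overline L}2\norm{y_t}^2\le\frac{\epsilon^2}{16}\norm{y_t}\le\frac\epsilon8\sqrt{\gamma V_t}.
\]
The conditional variance of $y_{t+1}$ is
\[
\eta^2\,\mE_t\norm{\nabla g_t(x_t)-\nabla f(x_t)}^2\le\frac{2\eta^2}B\big(\sigma^2+R^2\norm{y_t}_\Sigma^2\big)\le\frac{2\eta^2\sigma^2}B+\frac{8\eta R^2}BV_t.
\]
Since $8\eta R^2/B\le\epsilon/4$ and $(1+\epsilon/8)^2(1-\epsilon)\le1-3\epsilon/4$, we obtain
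\[
\mE_tV_{t+1}\le\Big(1+\frac\epsilon8\Big)^2\gamma V_t+\frac\epsilon4V_t+\frac{2\eta^2\sigma^2}B\le\Big(1-\frac\epsilon2\Big)V_t+\frac{2\eta^2\sigma^2}B.
\]
Apply Lemma~\ref{le:stop} with $c=\eta\mu/4$ and $V_1=\eta\norm{y_1}_\Sigma^2$. Both bounds follow, using $\norm{y_t}_\Sigma^2\le4V_t/\eta$ and $\eta=\alpha\epsilon$.\qed

\section{Proof of the convergence rates of averaged SGDM}

\subsection{Proof of Theorem \ref{thm:avg}}

Let $\bar u_n$, $\bar v_n$ and $\bar e_n$ denote averages over $n_0<t\le n_0+n$. Put $w_t=(v_t-\gamma v_{t-1})/(1-\gamma)$. By \eqref{eq:v}, $w_{t+1}=w_t-\alpha(\Sigma v_t+e_t)$. Summing over $t$ gives
\begin{equation}\label{eq:tele}
\bar x_n-x^*=\bar u_n+\bar v_n=\bar u_n-\Sigma^{-1}\bar e_n-\frac{\Sigma^{-1}(w_{n_0+n+1}-w_{n_0+1})}{\alpha n}.
\end{equation}

\paragraph{The finite-sample bound.}
By Jensen's inequality and \eqref{eq:sum}, $\mE\norm{\bar u_n}^2\le Kr^{n_0}\norm{y_1}^2/n$. By orthogonality and \eqref{eq:mono}, $\mE\norm{\Sigma^{-1}\bar e_n}^2\le\tr\Omega/(nB)$. By \eqref{eq:voc}, $w_{t+1}=-\alpha\sum_{j=1}^t\Phi_{t-j}e_j$. So \eqref{eq:mono} and Lemma~\ref{le:gen}(c) give
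\[
\mE\norm{\Sigma^{-1}w_{t+1}}^2\le\frac{\alpha^2}B\sum_i\Omega_{ii}\sum_{k\ge0}(\varphi_k^i)^2\le\frac{\alpha^2N\tr\Omega}B.
\]
Minkowski's inequality applied to \eqref{eq:tele} proves the bound.

\paragraph{Asymptotic normality.}
Since $\rho<1$, the series $\sum_t(\mE\norm{u_t}^2)^{1/2}$ converges. Thus the first and third terms on the right of \eqref{eq:tele} are $O(1/n)$ in $L^2$. It remains to treat $\bar e_n$.

Extend the i.i.d.\ batches to all $t\in\mathbb Z$. The vector $v_{t+1}$ is the first block of
\[
\sum_{j=1}^t\Gamma_t\cdots\Gamma_{j+1}(-\eta\zeta_j,0).
\]
The first blocks of the summands are orthogonal in $L^2$, because $\zeta_j$ is centered and independent of all later batches. By \eqref{eq:mono} and shift invariance, their sum over all $j\le t$ converges in $L^2$. Its limit $v_{t+1}^\circ$ has mean zero and covariance $P$, and $\mE\norm{v_t^\circ-v_t}^2=\tr(P-P_t)\to0$.

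The sequence $e_t^\circ=W_tv_t^\circ+\zeta_t$ is a stationary ergodic martingale difference sequence with covariance $(\cC P+S)/B$. Square-integrable sequences of this kind satisfy the central limit theorem \citep{billingsley1961}. By the Cram\'er--Wold device, $\sqrt{nB}\,\Sigma^{-1}\bar e_n^\circ\Rightarrow\mathcal N(0,\Omega)$. Finally, $e_t^\circ-e_t=W_t(v_t^\circ-v_t)$ is a martingale difference, so
\[
n\,\mE\norm{\bar e_n^\circ-\bar e_n}^2\le\frac{L_f^2}n\sum_{t=n_0+1}^{n_0+n}\tr(P-P_t)\to0.
\]
This completes the proof.\qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{le:gen}
Let $\lambda^2<r\le1$ and $z=1/r$. Put $c_{ij}=\sum_{k\ge0}z^k\psi_k^i\psi_k^j$ and $c'_{ij}=\sum_{k\ge0}z^k\varphi_k^i\varphi_k^j$.
\begin{enumerate}
\item[(a)] We have $q_{ij}(r)>0$ and $z\eta^2c_{ij}=1/q_{ij}(r)$, and \eqref{eq:q1} holds.
\item[(b)] We have $c_{ij}\le2(1-\lambda^2/r)^{-3}$ and $|c'_{ij}|\le4c_{ij}$.
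\item[(c)] We have $q_{ij}(1)\ge(1-\chi)(h_i+h_j)/\alpha+\gamma(h_i-h_j)^2/(1-\gamma^2)$. If $r=1$, then $c'_{ii}\le N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The formula $\psi_k^i=\sum_{l=0}^k(\lambda_i^+)^l(\lambda_i^-)^{k-l}$ holds whether or not the roots coincide. So $|\psi_k^i|\le(k+1)\lambda^k$, and all the series converge absolutely. The first bound in (b) follows from $\sum_k(k+1)^2s^k=(1+s)/(1-s)^3$. Note also that $\gamma z\le\lambda^2z<1$.

Write $a=\omega_i$, $b=\omega_j$ and $c=c_{ij}$. Put $c_1=\sum_kz^k\psi_k^i\psi_{k-1}^j$ and $c_2=\sum_kz^k\psi_{k-1}^i\psi_k^j$. The recursion for $\Psi_k$ gives
\[
c_1=z(ac-\gamma c_2),\qquad c_2=z(bc-\gamma c_1),\qquad c=1+(abz+\gamma^2z^2)c-\gamma z(ac_1+bc_2).
\]
The first two equations yield $c_1\pm c_2=z(a\pm b)c/(1\pm\gamma z)$. Substituting in the third gives $cE=1$, where
\[
E=1-\gamma^2z^2-abz\,\frac{1-\gamma z}{1+\gamma z}+\frac{\gamma z^2(a-b)^2}{1-\gamma^2z^2}.
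\]
Expanding, and using $\lambda_i^++\lambda_i^-=a$ and $\lambda_i^+\lambda_i^-=\gamma$ together with their analogues for $j$, we find
\[
(1-\gamma^2z^2)E=1-abz+\gamma(a^2+b^2-2\gamma)z^2-\gamma^2abz^3+\gamma^4z^4=\prod_{\pm,\pm}(1-z\lambda_i^\pm\lambda_j^\pm).
\]
This real polynomial equals $1$ at $z=0$ and has no zero with $0\le z\lambda^2<1$. Hence $E>0$, and comparison with \eqref{eq:q} shows that $q_{ij}(r)=E/(z\eta^2)$. Setting $z=1$, $a=1+\gamma-\eta h_i$ and $b=1+\gamma-\eta h_j$ in $E$ gives \eqref{eq:q1}. This proves (a).

Next,
\[
c'_{ij}=(1+\gamma^2z)c-\gamma(c_1+c_2)=\Big(1+\gamma^2z-\frac{\gamma z(a+b)}{1+\gamma z}\Big)c.
\]
Since $\gamma z<1$ and $|a+b|\le4$, we get $|c'_{ij}|\le4c$. This completes (b).

The first claim in (c) follows from \eqref{eq:q1} and $h_ih_j\le L(h_i+h_j)/2$. For $z=1$ and $i=j$, the last display becomes
\[
c'_{ii}=\frac{(1-\gamma)^2+2\gamma\eta h_i/(1+\gamma)}{\eta^2q_{ii}(1)}\le\frac1{1-\chi}\Big(\frac1{2\alpha h_i}+\frac\gamma{1-\gamma^2}\Big)\le N.\qedhere
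\]
\end{proof}

\begin{lemma}\label{le:perron}
Let $\cQ$ be a self-adjoint positive definite operator on symmetric matrices, and suppose that $\cQ^{-1}$ preserves positive semidefiniteness. Let $b=\max_X\ip X{\cC X}/\ip X{\cQ X}$. Then $\cQ^{-1}\cC$ has operator norm $b$ for the inner product $\ip\cdot{\cQ\cdot}$. Moreover, $\cC X=b\,\cQ X$ for some nonzero $X\succeq0$.
\end{lemma}

\begin{proof}
The operator $\cQ^{-1}\cC$ is self-adjoint for this inner product. So its norm is its spectral radius, and its largest eigenvalue is $b$.

We use the Perron--Frobenius theorem for cones \citep[Chapter 1, Theorem 3.2]{berman1994}. It states that if a linear map of a finite-dimensional real space preserves a closed, pointed convex cone with nonempty interior, then its spectral radius is an eigenvalue with an eigenvector in the cone. Applied to the positive semidefinite cone, it shows that the spectral radius equals $b$ and provides $X$.
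\end{proof}

\begin{lemma}\label{le:stop}
Let $V_t$ be determined by the first $t-1$ batches, with $V_t\ge c\norm{y_t}^2$ for some $c>0$. Suppose that $\mE_tV_{t+1}\le rV_t+b$ on $\{\tau>t\}$, where $0\le r<1$ and $b\ge0$. Then
\[
\mE[V_{t+1}\mathbf 1_{\tau>t}]\le r^tV_1+\frac b{1-r},\qquad\mP(\tau\le T)\le\frac{V_1+Tb}{cD^2}.
\]
\end{lemma}

\begin{proof}
The event $\{\tau>t\}$ is determined by the first $t-1$ batches and is contained in $\{\tau>t-1\}$. Hence $\mE[V_{t+1}\mathbf 1_{\tau>t}]\le r\,\mE[V_t\mathbf 1_{\tau>t-1}]+b$, and iterating gives the first bound. For the second,
\[
\mE V_{\tau\wedge T}=V_1+\sum_{t=1}^{T-1}\mE[(V_{t+1}-V_t)\mathbf 1_{\tau>t}]\le V_1+Tb.
\]
On $\{\tau\le T\}$ we have $V_{\tau\wedge T}\ge cD^2$, so Markov's inequality applies.
\end{proof}

\end{document}
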